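\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\DIST}{\mathrm{DIST}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{A short convergence proof for Adaptive Gradient Descent in matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This note revisits Qiao's theorem \cite{qiao} on the local linear convergence of adaptive gradient descent for $g(U)=f(UU^T)$, where $f$ is $m$-strongly convex and $M$-smooth. We prove both of its inequalities in about a page, from a larger initial neighborhood and without the two lemmas that \cite{qiao} imports. The statement needs one correction: with the step size exactly as printed, it is false whenever $\|\nabla f(X^*)\|_2>40M\|X^*\|_2$ at the optimum $X^*$. We prove it as printed when $\|\nabla f(X^*)\|_2\le 34M\|X^*\|_2$. We prove it with no added hypothesis once a projector is deleted from the step size, and also with the base step that \cite{qiao} recommends in practice.
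\end{abstract}

\section{Introduction}
Let $f:\mathbb R^{n\times n}\to\mathbb R$ be smooth and strongly convex, and suppose that the solution $X^*$ of
$$\text{minimize } f(X)\quad\text{subject to } X\succeq 0$$
has rank at most $r$. Then $X^*=U^*(U^*)^T$, where $U^*$ solves
$$\text{minimize } g(U)=f(UU^T)\quad\text{over } U\in\mathbb R^{n\times r}.$$
Bhojanapalli, Kyrillidis and Sanghavi \cite{bks} analyzed gradient descent on $g$ with a fixed step, known as Factored Gradient Descent (FGD). Qiao \cite{qiao} added an adaptive term to the step and stated two contraction inequalities for the resulting method. This note does two things.

\medskip\noindent
1. It gives a direct proof of these inequalities. The gradient is split into two parts, and the squared norm of each part is bounded by that part's own contribution to the descent.

\medskip\noindent
2. It shows that the printed theorem is false when $\nabla f(X^*)$ is large, so either the hypotheses or the step must change. One argument covers both repairs. The added hypothesis is necessary for every $f$, up to replacing $34$ by $40$.

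\subsection{Comparison with existing results}
The proof in \cite{qiao} rests on a regularity inequality and a comparison of step sizes, both quoted from \cite{bks}. Most of the work lies in the regularity inequality. Its proof in \cite{bks} estimates $f$ after an auxiliary gradient step in the factor. It then controls a second-order term of unknown sign by projecting $\nabla f(X)$ onto the column spaces of $U$ and $U^*$ and comparing the projections. Our proof needs neither device, because the part of that term coming from $\nabla f(X^*)$ is nonnegative and we keep it. The completion of squares and the case discussion of \cite{qiao} are also replaced by one computation.

Several ingredients are known. The use of a regularity inequality comes from \cite{cls,tu}, and the expansion in Step 2 below is from \cite{bks}. Step 1 is an easy local form of \cite[Lemma 5.4]{tu}. When $\nabla f(X^*)=0$, gradient bounds of co-coercivity type are used for factored methods in \cite{park,tong}, and an initial radius of order $\sqrt{m\sigma_r(X^*)/M}$ appears in \cite{park}. These are the arguments closest to ours. The sign and complementarity of $\nabla f(X^*)$ are used in \cite{lzt} to study critical points, and in \cite{dly}, which proves fixed-step linear convergence under quadratic growth. A recent fixed-step analysis \cite{cx} works through the Hessian of a regularized objective. What we add is the combination in Lemma \ref{reg}, which allows a nonzero $\nabla f(X^*)$ and has constants good enough for the adaptive step.

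\subsection{Roadmap}
Sections 2 and 3 fix the notation and the algorithm. Section 4 states the theorem, and Section 5 compares it with the printed version. All proofs are in Section 6. Section 7 works out a $2\times2$ counterexample, and Section 8 concludes.

\section{Preliminaries}
We write $\ip AB=\mathrm{tr}(A^TB)$, with $\|\cdot\|_F$ the associated norm and $\|\cdot\|_2$ the spectral norm. The columns of $Q_U$ form an orthonormal basis of the column space of $U$. The function $f$ is $m$-strongly convex, $\nabla f$ is $M$-Lipschitz for $\|\cdot\|_F$, and $\kappa=M/m$. We keep the convention $f(X)=f(X^T)$ of \cite{bks}. Thus $\nabla f$ is symmetric at symmetric matrices, and $\nabla g(U)=2\nabla f(UU^T)U$. Put
$$S=\nabla f(X^*),\qquad \sigma=\sigma_r(X^*)=\sigma_r(U^*)^2,\qquad \DIST(U,U^*)=\min_{R^TR=I_r}\|U-U^*R\|_F .$$
We use three textbook facts.

\medskip\noindent
(F1) If $E=X-Y$ and $H=\nabla f(X)-\nabla f(Y)$, then
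$$m\|E\|_F^2\le\ip HE\qquad\text{and}\qquad\|H\|_F^2\le M\ip HE .$$
These are the strong monotonicity and co-coercivity of the gradient \cite[Section 2.1]{nes}.

\medskip\noindent
(F2) $S\succeq0$ and $SU^*=0$. The first holds because $X^*+tww^T$ is feasible for all $w$ and all $t\ge0$. The second is $\nabla g(U^*)=0$.

\medskip\noindent
(F3) If $(U^*)^TU=P\Sigma W^T$ is a singular value decomposition, the minimum defining $\DIST$ is attained at $R_U^*=PW^T$. Hence $(U^*R_U^*)^TU=W\Sigma W^T$ is symmetric.

\section{Adaptive Gradient Descent}
Write $X_k=U_kU_k^T$, $G_k=\nabla f(X_k)U_k$ and $d_k=\DIST(U_k,U^*)$. The method is given an estimate $d_k^2+\triangle_k$ of $d_k^2$ and performs the update
$$U_{k+1}=U_k-\eta_kG_k,\qquad \eta_k=\alpha_k+\frac{3m\sigma\,(d_k^2+\triangle_k)}{20\|G_k\|_F^2}.$$
It stops if $G_k=0$. We write $\eta_k^*$ for the value of $\eta_k$ at $\triangle_k=0$. To specify the base step $\alpha_k$, let $N(X)=M\|X\|_2+\|\nabla f(X)\|_2$ and
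$$\eta=\frac1{16N(X_0)},\qquad \tilde\eta_k=\frac1{16N(X_k)},\qquad
\hat\eta_k=\frac1{16\,(M\|X_k\|_2+\|\nabla f(X_k)Q_{U_k}Q_{U_k}^T\|_2)} .$$
Here $\eta$ is the step of FGD. The theorem of \cite{qiao} takes $\alpha_k=\frac45\hat\eta_k$, and its experiments take $\alpha_k=\eta$. Deleting the projector from $\hat\eta_k$ gives $\tilde\eta_k$.

\medskip\noindent
Initialization: we require $U_0$ to lie in the neighborhood
\begin{equation}\label{ball}
\DIST(U,U^*)\le\frac1{100}\sqrt{\frac\sigma\kappa}.
\end{equation}
This is implied by the condition $d_0\le\frac{\sqrt\sigma}{100\kappa}\cdot\frac{\sigma}{\|X^*\|_2}$ of \cite{qiao}. If $\sigma=0$, then $U_0$ is already optimal, so we assume $\sigma>0$.

\section{Theorem}
\begin{thm}\label{main}
Let $U_0$ satisfy \eqref{ball}, and let $|\triangle_k|\le d_k^2/2$ at each epoch. Assume one of the following:
\begin{itemize}
\item[(a)] $\alpha_k=\frac45\hat\eta_k$ and $\|\nabla f(X^*)\|_2\le34M\|X^*\|_2$;
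\item[(b)] $\alpha_k=\frac45\tilde\eta_k$;
\item[(c)] $\alpha_k=\eta$.
\end{itemize}
Then the method stops only if $d_k=0$, and every step satisfies
\begin{equation}\label{rate}
d_{k+1}^2\le\Big(1-\frac{m\sigma\eta_k}2\Big)d_k^2 .
\end{equation}
In particular,
\begin{equation}\label{both}
d_{k+1}^2\le\Big(1-\frac{3m\sigma\eta}{10}\Big)d_k^2
\qquad\text{and}\qquad
d_{k+1}^2\le\Big(1-\frac{9m\sigma\eta_k^*}{80}\Big)d_k^2 .
\end{equation}
\end{thm}

\section{Analysis}
The inequalities \eqref{both} are those of \cite[Theorem 1]{qiao}. Case (a) is the printed algorithm. It includes every problem with $\nabla f(X^*)=0$, such as exact matrix factorization. Cases (b) and (c) put no restriction on $\nabla f(X^*)$. The restriction in (a) does not appear in \cite{qiao}, but it cannot be omitted.

\begin{prop}\label{false}
Let $\alpha_k=\frac45\hat\eta_k$, and let $f$ be any function as above with $\|\nabla f(X^*)\|_2>40M\|X^*\|_2$. Then there are points $U_0$ arbitrarily close to $U^*$ such that $d_1>d_0$ whenever $|\triangle_0|\le d_0^2/2$.
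\end{prop}

The reason is that $S$ gives $g$ curvature in directions orthogonal to the columns of $U^*$, and the projector in $\hat\eta_k$ discards those directions. We make no claim about the printed step when $\|S\|_2/(M\|X^*\|_2)$ lies in $(34,40]$.

We use (F1) only for the pair $UU^T$, $X^*$. So strong convexity between positive semidefinite matrices of rank $r$ is enough for a convex $f$, as in \cite{bks}. Smoothness on the positive semidefinite cone is also enough. Indeed, co-coercivity holds for a convex function with $M$-Lipschitz gradient on any open convex set \cite{pv}, and it passes from the positive definite cone to its closure by continuity.

\section{Proof}
The first lemma is the regularity inequality. The second checks that the base steps meet its hypotheses.

\begin{lem}\label{reg}
Let $U$ satisfy \eqref{ball}, and put $X=UU^T$, $G=\nabla f(X)U$, $D=U-U^*R_U^*$ and $d=\|D\|_F$. If $\alpha\ge0$, $\alpha M\|X\|_2\le\frac1{15}$ and $\alpha\|S\|_2\le\frac74$, then
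$$2\ip GD\ge\alpha\|G\|_F^2+\tfrac34m\sigma d^2 .$$
\end{lem}

\begin{proof}
Let $V=U^*R_U^*$, $H=\nabla f(X)-S$ and
\begin{equation}\label{E}
E=X-X^*=VD^T+DV^T+DD^T=UD^T+DU^T-DD^T .
\end{equation}
Since $SV=0$, the gradient splits as
$$G=HU+SD .$$
We measure its two parts by the nonnegative numbers $a=\ip HE$ and $b=\ip{SD}D$.

\emph{Step 1: the distance.} By (F3), $V^TD$ is symmetric, so $\ip{VD^T}{DV^T}=\mathrm{tr}\big((V^TD)^2\big)\ge0$. Therefore $\|VD^T+DV^T\|_F^2\ge2\|VD^T\|_F^2\ge2\sigma d^2$. This gives $\|E\|_F\ge\sqrt{2\sigma}\,d-d^2\ge1.4\sqrt\sigma\,d$, and by (F1),
\begin{equation}\label{one}
a\ge1.96\,m\sigma d^2 .
\end{equation}

\emph{Step 2: the descent.} Since $H$ is symmetric, \eqref{E} gives $2\ip{HU}D=a+\ip H{DD^T}$. By (F1), \eqref{ball} and \eqref{one}, in that order,
$$|\ip H{DD^T}|\le\sqrt{Ma}\;d^2\le\frac{\sqrt{a\cdot m\sigma d^2}}{100}\le\frac a{100}.$$
Hence
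\begin{equation}\label{two}
2\ip GD\ge0.99\,a+2b .
\end{equation}

\emph{Step 3: the gradient.} By (F1), $\|HU\|_F^2\le M\|X\|_2\,a$. Since $S\succeq0$, we have $S^2\preceq\|S\|_2S$, so $\|SD\|_F^2\le\|S\|_2\,b$. The inequality $(x+y)^2\le8x^2+\frac87y^2$ now gives
\begin{equation}\label{three}
\alpha\|G\|_F^2\le\tfrac8{15}\,a+2b .
\end{equation}
Subtracting \eqref{three} from \eqref{two} leaves at least $0.45\,a$, which is at least $\frac34m\sigma d^2$ by \eqref{one}.
\end{proof}

\begin{lem}\label{step}
If $U_0$ and $U_k$ satisfy \eqref{ball}, then in each of the cases (a), (b), (c),
$$\alpha_k\ge\tfrac35\eta,\qquad\alpha_kM\|X_k\|_2\le\tfrac1{15},\qquad\alpha_k\|S\|_2\le\tfrac74 .$$
\end{lem}

\begin{proof}
In the neighborhood \eqref{ball} we have $d\le\|U^*\|_2/100$, so $\|E\|_F\le\|X^*\|_2/40$ by \eqref{E}. Also $\|X\|_2=\|U\|_2^2$ and $|N(X)-N(X^*)|\le2M\|E\|_F$. Thus
$$0.99^2\le\frac{\|X\|_2}{\|X^*\|_2}\le1.01^2,\qquad\frac{19}{20}\le\frac{N(X)}{N(X^*)}\le\frac{21}{20}.$$
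The first claim follows from $\hat\eta_k\ge\tilde\eta_k\ge\frac{19}{21}\eta$. Next, $\alpha_kM\|X_k\|_2$ is at most $\frac1{20}$ in (a) and (b), and at most $\frac1{16}(\frac{1.01}{0.99})^2<\frac1{15}$ in (c). Finally, $\alpha_k\|S\|_2$ is at most $\frac{34}{20\cdot0.99^2}<\frac74$ in (a), and at most $\alpha_kN(X^*)\le\frac1{16}\cdot\frac{20}{19}$ in (b) and (c).
\end{proof}

\subsection{With step size $\eta_k$: proof of Theorem \ref{main}}
Suppose that $U_k$ satisfies \eqref{ball}, and let $D=U_k-U^*R^*_{U_k}$. By Lemma \ref{step}, Lemma \ref{reg} applies with $\alpha=\alpha_k$. In particular, $G_k=0$ forces $d_k=0$. If $G_k\ne0$, then $\triangle_k\le d_k^2/2$ gives
$$\eta_k\|G_k\|_F^2\le\alpha_k\|G_k\|_F^2+\tfrac9{40}m\sigma d_k^2\le2\ip{G_k}D-\tfrac12m\sigma d_k^2 .$$
Since $\eta_k>0$,
$$d_{k+1}^2\le\|D-\eta_kG_k\|_F^2=d_k^2-\eta_k\big(2\ip{G_k}D-\eta_k\|G_k\|_F^2\big)\le\Big(1-\frac{m\sigma\eta_k}2\Big)d_k^2 .$$
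So $U_{k+1}$ satisfies \eqref{ball}, and \eqref{rate} holds at every step by induction. From $\triangle_k\ge-d_k^2/2$ we get $\eta_k\ge\alpha_k\ge\frac35\eta$ and $\eta_k\ge\frac12\eta_k^*$. These give \eqref{both}, even with $\frac14$ in place of $\frac9{80}$. \qed

\subsection{$\nabla f(X^*)$ is large: proof of Proposition \ref{false}}
Let $s=\|S\|_2$, and take unit vectors $w\in\mathbb R^n$ and $e\in\mathbb R^r$ with $Sw=sw$. By (F2), $w^TU^*=0$, so $\DIST(U,U^*)\ge|w^TUe|$ for every $U$.

Put $U_0=U^*+\varepsilon we^T$ with $\varepsilon>0$ small. Then $R^*_{U_0}=I$, $D=\varepsilon we^T$, $d_0=\varepsilon$ and $b=s\varepsilon^2$. Inequality \eqref{two}, whose proof does not involve $\alpha$, gives $w^TG_0e\ge s\varepsilon$. Since $\eta_0\ge\alpha_0$,
$$w^TU_1e\le(1-\alpha_0s)\,\varepsilon .$$
As $\varepsilon\to0$ we have $G_0\to SU^*=0$, and $U^*$ has full column rank. Therefore
$$\nabla f(X_0)Q_{U_0}Q_{U_0}^T=G_0(U_0^TU_0)^{-1}U_0^T\to0,\qquad\alpha_0s\to\frac s{20M\|X^*\|_2}>2 .$$
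Hence $d_1\ge|w^TU_1e|>\varepsilon$ for all small $\varepsilon$. \qed

\section{Tests}
One instance of Proposition \ref{false} can be checked by hand. Take $n=2$, $r=1$ and
$$f(X)=\tfrac12\|X-\mathrm{diag}(1,-100)\|_F^2 .$$
Then $m=M=1$, $U^*=(1,0)^T$ and $S=\mathrm{diag}(0,100)$. The point $U_0=(1,\varepsilon)^T$ with $\varepsilon=10^{-3}$ meets the initialization condition of \cite{qiao}. We have
$$G_0=(\varepsilon^2,\;101\varepsilon+\varepsilon^3)^T,\qquad\|\nabla f(X_0)Q_{U_0}Q_{U_0}^T\|_2=\frac{\|G_0\|_F}{\|U_0\|_F}<0.102 .$$
The printed step therefore satisfies $\eta_0\ge\frac45\hat\eta_0>0.045$. The second entry of $U_1$ is below $-3.5\varepsilon$, so $d_1>3.5\,d_0$.

The step of \cite{qiao} that fails is its Lemma 2, which implies $\ip{G_0}D\ge\frac45\hat\eta_0\|G_0\|_F^2$. Here the left side is below $102\varepsilon^2$ and the right side is above $450\varepsilon^2$. The example does not affect the convergence of FGD with the fixed step $\eta$. In fact, Section 6.1 with the adaptive term omitted proves \eqref{rate} for $\eta_k=\eta$.

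\section{Conclusion}
Both rates follow from the splitting $\nabla f(X)U=HU+SD$. Co-coercivity controls the first part, and $S\succeq0$ controls the second. The two parts also give the two limits on the base step, of orders $1/(M\|X\|_2)$ and $1/\|\nabla f(X^*)\|_2$. The printed step enforces only the first limit. With the projector deleted it enforces both, and the rates of \cite{qiao} then hold for every smooth, strongly convex $f$.

\end{document}
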